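# The message passing threshold is a communication barrier for sparse solutions of a Gaussian linear system

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted $l^1$ methods recover sparsest representations that the basis pursuit misses, but they fail long before these representations stop being unique. We determine how far such improvements can go under a limit on communication or memory. The dictionary is an $n\times p$ Gaussian matrix with $n/p\to\delta$. The coefficients are i.i.d., with a law that has a finite variance and is not purely atomic. The noise is Gaussian or absent. The columns are shared among processors of unlimited computing power, each holding $o(p)$ columns, which exchange $o(p^2)$ bits. This includes every algorithm that scans the columns $k$ times, in a fixed order, with $M$ bits of memory and $kM=o(p^2)$.

We prove that, outside a countable set of ratios $\delta$, no such method has an asymptotically smaller error than Bayesian approximate message passing. No complexity assumption is used. For sparse coefficients whose nonzero values have an atomless law, these methods cannot find the sparsest representation below the message passing threshold. The order $p^2$ is optimal.

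**Keywords:** Sparsest representations, Sparsest approximations, Approximate message passing, Communication complexity, Memory lower bounds.

## 1 Introduction

Let $D$ be an $n\times p$ matrix and let $y\in\mathbb R^n$. A vector $z$ is a representation of $y$ if $Dz=y$, and an $\epsilon$-approximation if $\|y-Dz\|^2\le\epsilon$. The sparsest ones solve

$$\operatorname{argmin}\|z\|_0\ \text{ subject to }\ Dz=y,\tag{$\mathcal P_0$}$$

$$\operatorname{argmin}\|z\|_0\ \text{ subject to }\ \|y-Dz\|^2\le\epsilon.\tag{$\mathcal P_0^\epsilon$}$$

Both problems are hard in the worst case [11, 19]. Tardivel, Servien and Concordet [23] replace $\|\cdot\|_0$ by a concave surrogate and minimize it through a sequence of weighted basis pursuits. Their initial point exploits the fact that large coefficients are detected first. In their simulations, $n=100$, $p=256$ and the nonzero coefficients are Gaussian. Their method improves on the basis pursuit and on the reweighted $l^1$ method [4]. However, none of the three succeeds with 68 or more nonzero coefficients, although the planted vector is the unique sparsest representation up to 99. We ask whether other weights, another initial point or an entirely different iteration could close this gap.

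We work with an asymptotic version of this experiment:

$$y=Dx+\sigma w,\qquad n/p\to\delta>0,\qquad \sigma\ge0. \tag{1}$$

The entries of $D$ are i.i.d. $\mathcal N(0,1/n)$, those of $x$ are i.i.d. with law $\mu$, and $w\sim\mathcal N(0,I_n)$. These three objects are independent. For independent $X\sim\mu$ and $N\sim\mathcal N(0,1)$, set

$$\operatorname{mmse}(\lambda):=\mathbb E\big(X-\mathbb E[X\mid\sqrt\lambda X+N]\big)^2,\qquad \delta^*:=\sup_{\lambda>0}\lambda\operatorname{mmse}(\lambda).$$

Several procedures improve on the basis pursuit in such models [14, 18, 24]. The benchmark is approximate message passing (AMP) [2, 10] with the Bayesian choice of nonlinearity. Without noise, its error can be made arbitrarily small when $\delta>\delta^*$. It is conjectured that no efficient and robust algorithm does better [1, 16]. The known results in this direction restrict the form of the algorithm. They concern convex penalties [6], or first order methods stopped after a fixed number of iterations [7, 17].

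Here we leave the form of the algorithm free, and limit only the amount of information that moves between different parts of the dictionary. Assuming that $\mu$ has a finite variance and is not purely atomic, we prove the following.

- With $o(p^2)$ bits of communication between blocks of $o(p)$ columns, the error of Bayesian AMP cannot be improved. This holds for every $\sigma\ge0$ and all but countably many $\delta$.
- Suppose that $\sigma=0$ and that a proportion $\rho$ of the coefficients are nonzero, with an atomless law. If $\rho<\delta<\delta^*$, these methods cannot even approach the sparsest representation. With $O(p^2)$ bits, it can be approached to any fixed accuracy.

Section 2 defines the class of methods and treats $\mathcal P_0$. Section 3 states the general bound and applies it to $\mathcal P_0^\epsilon$. Section 4 discusses the scope of the results and compares them with earlier ones. The proofs are in the appendix.

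## 2 The sparsest representation

**Definition 1** *A protocol splits the columns of $D$ into fixed blocks $D_1,D_2,\dots$, each held by one processor. All processors know $y$ and a common random seed, independent of the data. They write $T$ bits, one at a time, on a public board. The next writer is determined by $y$, the seed and the board. The bit it writes may also depend on its own block. The output $\hat x$ is a function of $y$, the seed and the final board. All these functions are arbitrary Borel functions.*

*A subquadratic method is a sequence of protocols with $T=o(p^2)$ in which the largest block has $o(p)$ columns.*

The method may depend on $\mu$ and $\sigma$. Each processor knows $y$ and its own columns exactly.

The definition covers algorithms with limited memory. Suppose that an algorithm has free access to $y$, scans the columns $k$ times in a fixed order, and keeps $M$ bits between two columns. Cut the columns into $L$ consecutive blocks of nearly equal size, and write the memory on the board at the end of each block. This gives a protocol with $T\le LkM$. If $kM=o(p^2)$, it is subquadratic when $L\to\infty$ slowly enough.

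We call **sparse model** the model (1) in which each $x_i$ is zero with probability $1-\rho$, and otherwise has an atomless law $\mu_1$ with a finite variance. We assume $0<\rho<\delta<1$.

**Theorem 1** *Consider the sparse model with $\sigma=0$. With probability tending to one, $x$ is the only representation of $y$ with fewer than $n$ nonzero components.*

1. *If $\delta<\delta^*$, there is $c>0$ such that every subquadratic method satisfies $\mathbb P(\|\hat x-x\|^2\le cn)\to0$. In particular, it solves $\mathcal P_0$ with probability tending to zero.*
2. *If $\delta>\delta^*$, then for every $\eta>0$, a bounded number of scans with $O(p\log p)$ bits of memory gives $\mathbb P(\|\hat x-x\|^2\le\eta n)\to1$.*

The second part is the known guarantee for AMP, recalled to show that the first part is sharp. The next proposition shows that, for the coefficients used in [23], the first part applies to a nonempty range of ratios.

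**Proposition 1** *If $\mu_1=\mathcal N(0,1)$, then $\delta^*>\rho$ for every $\rho\in(0,1)$.*

The bound on the number of bits cannot be relaxed either.

**Proposition 2** *Consider the sparse model with $\sigma=0$. For every $\eta>0$, there is a constant $C$ such that one scan with $Cp^2$ bits of memory gives $\mathbb P(\|\hat x-x\|^2\le\eta n)\to1$.*

The algorithm of Proposition 2 uses an exhaustive search. Thus, with unlimited computing time, the product $kM$ needed to approach the sparsest representation jumps from $O(p\log p)$ to the order $p^2$ when $\delta$ falls below $\delta^*$.

## 3 Sparsest $\epsilon$-approximations

Theorem 1 follows from a bound on the estimation error that holds with or without noise. For $v>0$, define

$$\Psi(v):=\frac1\delta\operatorname{mmse}\Big(\frac1{\sigma^2+v}\Big),\qquad v^*:=\sup\{v>0:\Psi(v)>v\},$$

with $\sup\emptyset=0$. The function $\Psi$ is continuous, nondecreasing and at most $\mathbb EX^2/\delta$. The following theorem is our main result.

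**Theorem 2** *In the model (1), assume that $\mu$ has a finite variance and is not purely atomic. Let $\sigma\ge0$. For every subquadratic method and every $v<v^*$,*

$$\mathbb P\big(\|\hat x-x\|^2\le nv\big)\to0.$$

To compare this with AMP, recall its iteration

$$z^{t+1}=f_t(z^t+D^Tr^t),\qquad r^t=y-Dz^t+c_tr^{t-1},\qquad z^0=0,\quad r^0=y.$$

For Lipschitz functions $f_t$ acting coordinatewise and suitable scalars $c_t$, Theorem 1 of [2] gives $\|z^t-x\|^2/n\to v_t$, where

$$v_0=\mathbb EX^2/\delta,\qquad v_{t+1}=\delta^{-1}\mathbb E\big(f_t(X+\sqrt{\sigma^2+v_t}\,N)-X\big)^2.$$

Taking $f_t$ close to the conditional expectation brings $v_{t+1}$ arbitrarily close to $\Psi(v_t)$. Hence a bounded number of iterations comes arbitrarily close to the error

$$\bar v:=\sup\{v>0:\Psi(v)\ge v\}.$$

Each iteration takes two scans. The steps are Lipschitz and $\|D\|$ is bounded with high probability, so $O(\log p)$ bits per number suffice.

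For $\delta'<\delta$ we have $v^*(\delta)\le\bar v(\delta)\le v^*(\delta')$. The two errors therefore agree at each continuity point of the monotone function $v^*(\cdot)$. So the bound of Theorem 2 is attained for all but countably many $\delta$.

Below $\delta^*$, a subquadratic method cannot even find an accurate approximation that saves a fixed proportion of the $n$ columns of a basis.

**Theorem 3** *Consider the sparse model with $\rho<\rho'<\delta<\delta^*$. There is $c>0$ such that the following holds whenever $2\sigma^2n\le\epsilon\le cn$. With probability tending to one, $y$ has an $\epsilon$-approximation with $(\rho+o(1))p$ nonzero components. However, every subquadratic method outputs an $\epsilon$-approximation with at most $\rho'p$ nonzero components with probability tending to zero.*

## 4 Scope and comparisons

### 4.1 Methods covered

With $L$ blocks, one product with $D$ or $D^T$, computed to $O(\log p)$ bits per entry, costs $O(Lp\log p)$ bits. So any algorithm that accesses $D$ only through $o(p/\log p)$ such products is subquadratic. The operations between products may be discontinuous, may use the whole history and may take exponential time.

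This includes thresholding iterations of that length. It also includes reweighted $l^1$ and reweighted least squares schemes whose subproblems are solved by first order methods within that total budget, whatever the rule for the weights. A subquadratic method may also publish $o(p/\log p)$ rounded rows or columns, or run exhaustive searches inside the blocks.

The results do not cover all polynomial time algorithms. For example, they do not apply to an exact linear programming solver that stores $D$. They do not apply to the initialization of [23] when it is run for a number of rounds proportional to $n$. Purely atomic laws, such as those of sign vectors, are excluded too.

### 4.2 Comparisons

The closest results are those of Celentano, Montanari and Wu [7] and of Montanari and Wu [17]. They prove that Bayesian AMP is optimal among Lipschitz first order methods with a fixed number of iterations, in a wider family of models than (1). For the model (1) and our laws $\mu$, Theorem 2 allows a nearly linear number of iterations. It also removes the requirement that $D$ be used through products with vectors.

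Memory and communication lower bounds for sparse regression are known when the observations are streamed or distributed [3, 21]. Others concern planted detection problems [20]. They give orders of magnitude. To our knowledge, no earlier bound of this kind locates the message passing threshold.

Our proof borrows three ideas. Lemma 1 adapts the density-restoring partition of communication complexity [12] to linear images of a Gaussian matrix. Lemma 3 uses the entropy form [5] of the Brascamp–Lieb inequality. The quantity compared in Lemma 6 is a block version of the Thouless–Anderson–Palmer free energy, whose form for compressed sensing is discussed in [15].

## 5 Conclusion

Under the assumptions of Theorem 1, a subquadratic method can approach the sparsest representation above $\delta^*$ and cannot below it. Within this class, no choice of surrogate function, weights or initial point closes the gap between $\delta^*$ and $\rho$. We leave open the case of purely atomic laws, and the case where the rows of $D$ are distributed instead of its columns.

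## 6 Appendix

### 6.1 Proof of Theorem 2

We show that the board describes the action of each block on a small subspace, and leaves the block nearly Gaussian in the other directions. The part of $x$ outside these subspaces acts as an additional noise, of some variance $v$. Lemma 6 shows that the posterior variance of $x$ is then at least about $n\Psi(v)$. Since one bit affects only one block, $v$ moves by small steps. It therefore cannot cross a level at which $\Psi(v)>v$.

We write $\mathrm{KL}$ for the relative entropy, $H$ for the differential entropy, and $\operatorname{Var}(z):=\mathbb E\|z-\mathbb Ez\|^2$. The total correlation $\mathrm{TC}$ of a family of random variables is the relative entropy of their joint law with respect to the product of their marginals. It does not increase when the variables are processed separately with independent randomness. The density of $\mathcal N(0,\tau^2I_n)$ is $\varphi_\tau$, and $\Pi_U$ is the orthogonal projection onto $U$.

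#### Reductions

It suffices to fix $v_1>0$ with $\Psi(v_1)>v_1$ and to prove that

$$\mathbb P(\|\hat x-x\|^2\le nv_1)\to0.\tag{2}$$

By conditioning on the seed, we may assume that the protocols are deterministic.

*We may assume that $\mu$ has a bounded support.* Condition on $I=\{i:|x_i|>B\}$, on $x_I$ and on the corresponding columns. Subtracting their contribution from $y$ gives the model (1) on the other columns, with $\mu$ conditioned on $[-B,B]$. The method is still subquadratic. The new function $\Psi$ takes at $v_1$ the value

$$\delta^{-1}\mathbb E\Big[\big(X-\mathbb E[X\mid Y,|X|\le B]\big)^2\mathbf 1_{|X|\le B}\Big],\qquad Y=X+\sqrt{\sigma^2+v_1}\,N.$$

By Fatou's lemma this exceeds $v_1$ for large $B$. The conditioned law is also not purely atomic for large $B$. We will prove (2) for every sequence of protocols, so it will hold uniformly over the conditionings with $|I|/p=\mathbb P(|X|>B)+o(1)$.

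*We may assume that the noise level is some $\sigma_p>0$, with $\sigma_p\to\sigma$.* If $\sigma>0$, take $\sigma_p=\sigma$. Suppose $\sigma=0$. With probability tending to one, $x$ is not supported in a single block. On that event, $y$ has a density conditionally on $(x,D_b,w)$, for every block $b$. Translations are continuous in measure, so for fixed $p$ and every Borel function $f$, we have $f(y+sw,D_b)\to f(y,D_b)$ in probability as $s\to0$. A protocol involves finitely many such functions. Hence adding a noise of sufficiently small level $\sigma_p$ changes the output by at most $1$, with probability tending to one. This change is absorbed by increasing $v_1$ slightly.

*Choice of the blocks.* Put $T':=T+p^{3/2}$. Choose integers $L\to\infty$ so slowly that $L\le\log p$, that $L^3T'=o(p^2)$, and that each block has at most $p/L$ columns. By merging processors, we may assume that each block $b$ has $p_b\in[p/L,3p/L]$ columns. There are then at most $L$ blocks, and the corresponding parts of $x$ satisfy $\|x_b\|^2=O(n/L)$.

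From now on $p$ is large, and $\beta:=\sigma_p/p^2$.

#### The structure of one block

Let $\gamma_b$ be the law of $D_b$, and let $\gamma_0:=\mathcal N(0,I_n/n)$. Fix a finite partition of $\mathbb R^n$ into *cells* of positive measure, such that the cells meeting the closed ball of radius $2$ have diameter at most $\beta$. For each subspace $U\subset\mathbb R^{p_b}$, fix a finite $\beta$-net $\mathcal S(U)$ of the unit sphere of $U^\perp$.

**Lemma 1** *Every Borel set $E\subset\mathbb R^{n\times p_b}$ can be partitioned into a remainder of $\gamma_b$-measure less than $e^{-T'}$ and finitely many pieces of positive measure. Each piece $F$ comes with a subspace $U$ such that:*

1. *$\dim U\le LT'/n=o(n/L^2)$;*
2. *$\|(A-A')\Pi_U\|\le\beta\sqrt p$ for all $A,A'\in F$ of operator norm at most $2$;*
3. *$\gamma_b(Au\in Q\mid F)\le e^{n/L}\gamma_0(Q)$ for every $u\in\mathcal S(U)$ and every cell $Q$.*

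*If $E$ is the whole space, there is one piece and $U=\{0\}$.*

**Proof:** A *chain* of length $j$ is a sequence $(u_1,Q_1),\dots,(u_j,Q_j)$ in which each $Q_i$ is a cell and $u_i\in\mathcal S(\operatorname{span}(u_1,\dots,u_{i-1}))$. Its cylinder is $\mathcal C=\{A:Au_i\in Q_i\text{ for all }i\}$. The $u_i$ are orthonormal, so $\gamma_b(\mathcal C)=\prod_i\gamma_0(Q_i)$. There are finitely many chains, and we fix an order on them.

Start with $E'=E$. While $\gamma_b(E')\ge e^{-T'}$, take the first among the longest chains that satisfy

$$\gamma_b(E'\cap\mathcal C)\ge e^{jn/L}\gamma_b(\mathcal C)\gamma_b(E').\tag{3}$$

The empty chain satisfies (3), so such a chain exists. Declare $F=E'\cap\mathcal C$ a piece, with $U=\operatorname{span}(u_1,\dots,u_j)$, and remove $F$ from $E'$. No chain is used twice, so the procedure stops.

The left side of (3) is at most $\gamma_b(\mathcal C)$, which gives property 1. Property 2 follows from $\|(A-A')u_i\|\le\beta$ for every $i$. The chain extended by $(u,Q)$ violates (3), so

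$$\gamma_b(F\cap\{Au\in Q\})<e^{(j+1)n/L}\gamma_b(\mathcal C)\gamma_0(Q)\gamma_b(E')\le e^{n/L}\gamma_0(Q)\gamma_b(F).$$

This is property 3. For the whole space, only the empty chain satisfies (3). □

The construction makes finitely many comparisons of measures. It therefore depends measurably on $y$ when $E$ does.

Call a matrix with $p_b$ columns *regular* if all its singular values are within $(2+\sqrt{3/\delta})L^{-1/2}$ of $1$. By the Gaussian bound on extreme singular values [9], $D_b$ is regular with probability at least $1-2e^{-n/(2L)}$. Given a piece $(F,U)$, put

$$\kappa_b:=\mu^{\otimes p_b}\otimes\gamma_b(\cdot\mid F),\qquad \ell(x_b):=\|x_b-\Pi_Ux_b\|/\sqrt n=O(L^{-1/2}).$$

Fix a regular matrix $\hat D_b\in F$ if there is one.

**Lemma 2** *Let $(x_b,D_b)$ have a law $\nu$ such that $\mathrm{KL}(\nu\|\kappa_b)<\infty$ and $D_b$ is almost surely regular. Using independent randomness, one can construct $g\in\mathbb R^n$ such that*

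$$\|D_bx_b-\hat D_b\Pi_Ux_b-\ell(x_b)g\|=O(\beta p),\qquad\|g\|^2=n+O(n/\sqrt L),$$

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(g\mid x_b)\,\|\,\mathcal N(0,I_n)\big)\le\mathrm{KL}(\nu\|\kappa_b)+n/L.$$

**Proof:** Choose $u=u(x_b)\in\mathcal S(U)$ within $\beta$ of the direction of $x_b-\Pi_Ux_b$, or arbitrarily if this vector is zero. Let $Q$ be the cell containing $D_bu$, and draw $g/\sqrt n$ from $\gamma_0(\cdot\mid Q)$. Then $\|g/\sqrt n-D_bu\|\le\beta$. The first two claims follow from regularity and from property 2.

The left side of the third claim equals $\mathbb E\log[\nu(Q\mid x_b)/\gamma_0(Q)]$. Under $\kappa_b$, the variables $x_b$ and $D_b$ are independent, so property 3 gives $\kappa_b(Q\mid x_b)\le e^{n/L}\gamma_0(Q)$. By data processing, $\mathbb E\log[\nu(Q\mid x_b)/\kappa_b(Q\mid x_b)]\le\mathrm{KL}(\nu\|\kappa_b)$. □

#### Sums of nearly Gaussian vectors

The next two lemmas bound, from both sides, the cost of coupling random vectors so that their sum has a small variance.

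We use the following Brascamp–Lieb inequality [8, Theorem 1]. Let $(G_b)$ be jointly Gaussian centred vectors of $\mathbb R^n$, with covariance $\Sigma\otimes I_n$. If $\Sigma\preceq\operatorname{diag}(\Sigma_{bb}/c_b)$ with $c_b>0$, then for all nonnegative functions $f_b$,

$$\mathbb E\prod_bf_b(G_b)^{c_b}\le\prod_b\big(\mathbb Ef_b(G_b)\big)^{c_b}.\tag{4}$$

**Lemma 3** *Let $(z_b)$ be a finite family of square integrable random vectors of $\mathbb R^n$ with finite entropies. Let $\tau>0$, $a_b>0$ and $v=\sum_ba_b^2$. Then*

$$\mathrm{TC}((z_b))+\frac{\operatorname{Var}(\sum_bz_b)}{2\tau^2}\ge\frac n2\log\Big(1+\frac v{\tau^2}\Big)-\sum_b\frac{a_b^2}{\tau^2+v}\Big(\frac n2\log(2\pi ea_b^2)-H(z_b)\Big).$$

**Proof:** We may centre the $z_b$. Let $\nu$ be the joint law of the vectors $g_b=z_b/a_b$, with marginals $\nu_b$. Put $t_b=a_b^2/(\tau^2+v)$ and $c_b=1-t_b$, and write $\mathcal N_c$ for $\mathcal N(0,cI_n)$. Let $\Gamma$ be the centred Gaussian law with covariance $\Sigma\otimes I_n$, where

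$$\Sigma=(I+aa^T/\tau^2)^{-1}=I-aa^T/(\tau^2+v).$$

Its density with respect to the standard Gaussian law is $(1+v/\tau^2)^{n/2}\exp(-\|\sum_ba_bg_b\|^2/(2\tau^2))$. Hence

$$\mathrm{KL}(\nu\|\Gamma)=\mathrm{TC}((z_b))+\sum_b\mathrm{KL}(\nu_b\|\mathcal N_1)+\frac{\operatorname{Var}(\sum_bz_b)}{2\tau^2}-\frac n2\log\Big(1+\frac v{\tau^2}\Big).$$

We have $\Sigma_{bb}=c_b$ and $\Sigma\preceq I$, so (4) applies. Take $f_b=d\nu_b/d\mathcal N_{c_b}$. The variational formula for the relative entropy gives $\mathrm{KL}(\nu\|\Gamma)\ge\sum_bc_b\mathrm{KL}(\nu_b\|\mathcal N_{c_b})$. Finally,

$$c_b\mathrm{KL}(\nu_b\|\mathcal N_{c_b})-\mathrm{KL}(\nu_b\|\mathcal N_1)=t_b\Big(H(g_b)-\frac n2\log2\pi\Big)+\frac n2c_b\log c_b.$$

We conclude with $c_b\log c_b\ge-t_b$ and $H(g_b)=H(z_b)-n\log a_b$. □

**Lemma 4** *For each $b$ in a finite set, let $\xi_b$ be a random variable and let $z_b\in\mathbb R^n$ be a function of $\xi_b$, with $\operatorname{Var}(z_b)\le n\tau^2$. Assume that $\xi_b$ can be coupled with $G_b\sim\mathcal N(0,I_n)$ so that $\mathbb E\|z_b-h_b-a_bG_b\|^2\le\omega_b$, for some constants $h_b\in\mathbb R^n$ and $a_b\in\mathbb R$. Then there is a coupling of the $\xi_b$ such that*

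$$\mathrm{TC}((\xi_b))+\frac{\operatorname{Var}(\sum_bz_b)}{2\tau^2}\le\frac n2\log\Big(1+\frac{\sum_b\operatorname{Var}(z_b)}{n\tau^2}\Big)+\frac{3\sum_b\omega_b+\max_b\operatorname{Var}(z_b)}{2\tau^2}.$$

**Proof:** Put $s_b=\mathbb E\langle z_b,G_b\rangle/n$ and $e_b=z_b-\mathbb Ez_b-s_bG_b$. This is a least squares decomposition, so

$$\mathbb Ee_b=0,\quad\mathbb E\langle e_b,G_b\rangle=0,\quad\mathbb E\|e_b\|^2\le\omega_b,\quad ns_b^2\le\operatorname{Var}(z_b).$$

Let $v=\sum_bs_b^2$ and $t_b=s_b^2/(\tau^2+v)$, so that $t_b\le1/2$. Define the correlation matrix

$$\Sigma=\Lambda^{-1/2}\big(I-ss^T/(\tau^2+v)\big)\Lambda^{-1/2},\qquad\Lambda=\operatorname{diag}(1-t_b).$$

Draw $(G_b)$ as a Gaussian vector with covariance $\Sigma\otimes I_n$. Then draw each $\xi_b$, independently, from its conditional law given $G_b$. By data processing,

$$\mathrm{TC}((\xi_b))\le-\frac n2\log\det\Sigma=\frac n2\log\Big(1+\frac v{\tau^2}\Big)+\frac n2\sum_b\log(1-t_b)\le\frac n2\log\Big(1+\frac v{\tau^2}\Big)-\frac{nv}{2(\tau^2+v)}.$$

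For the Gaussian part of the sum,

$$\frac1n\mathbb E\Big\|\sum_bs_bG_b\Big\|^2\le v-\frac{\sum_{b\ne c}s_b^2s_c^2}{\tau^2+v}\le\frac{\tau^2v}{\tau^2+v}+\max_bs_b^2.$$

The cross terms vanish, because $\mathbb E\langle G_b,e_c\rangle=\Sigma_{bc}\mathbb E\langle G_c,e_c\rangle=0$. For $b\ne c$, expanding $\mathbb E[e_b\mid G_b]$ and $\mathbb E[e_c\mid G_c]$ in Hermite polynomials gives

$$|\mathbb E\langle e_b,e_c\rangle|\le|\Sigma_{bc}|\sqrt{\omega_b\omega_c}\le2\sqrt{t_bt_c\omega_b\omega_c}.$$

Since $\sum_bt_b\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\|\sum_be_b\|^2\le3\sum_b\omega_b$. Adding these bounds proves the lemma. □

#### The posterior law

Fix $\lambda>0$. For $\theta\in\mathbb R$, define the probability law

$$q_\theta(dt):=e^{\theta t-\lambda t^2/2}\mu(dt)/C(\theta).$$

Let $q_{-\infty}$ and $q_{+\infty}$ be the point masses at the two ends of the support of $\mu$. The map $\theta\mapsto q_\theta$ is weakly continuous on $[-\infty,+\infty]$. The mean of $q_\theta$ takes each value in the convex hull of the support exactly once.

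**Lemma 5** *If a probability law $\Theta$ on $[-\infty,+\infty]$ satisfies $\int q_\theta\,\Theta(d\theta)=\mu$, then $\int\operatorname{Var}(q_\theta)\,\Theta(d\theta)=\operatorname{mmse}(\lambda)$.*

**Proof:** For $\mu$-almost every $t$ other than the two ends of the support,

$$\int_{\mathbb R}e^{\theta t}\,\frac{\Theta(d\theta)}{C(\theta)}=e^{\lambda t^2/2}.$$

Since $\mu$ is not purely atomic, this holds on an uncountable set. Such a set has an accumulation point in the interior of its convex hull. The Laplace transform on the left is finite and analytic in that interior, so the identity holds on an open interval. By uniqueness of Laplace transforms, the restriction of $\Theta$ to $\mathbb R$ is $C(\theta)\mathcal N(0,\lambda)(d\theta)$.

This is the law of $\lambda X+\sqrt\lambda N$. It has mass one, so $\Theta$ has no mass at infinity. Finally, $q_\theta$ is the conditional law of $X$ given $\lambda X+\sqrt\lambda N=\theta$. □

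Now fix $y$ and one piece $(F_b,U_b)$ for each block. Put

$$\kappa:=\bigotimes_b\kappa_b,\qquad Z(\tau):=\int\varphi_\tau(y-Dx)\,d\kappa,\qquad dP_\tau:=\frac{\varphi_\tau(y-Dx)}{Z(\tau)}\,d\kappa.$$

For every law $\nu$ of $(x,D)$ with block marginals $\nu_b$, expanding $\mathrm{KL}(\nu\|P_\tau)$ gives

$$-\log Z(\tau)+\mathrm{KL}(\nu\|P_\tau)=\sum_b\mathrm{KL}(\nu_b\|\kappa_b)+\mathrm{TC}(\nu)+\frac{\|y-\mathbb E_\nu Dx\|^2+\operatorname{Var}_\nu(Dx)}{2\tau^2}+\frac n2\log(2\pi\tau^2).\tag{5}$$

We will use (5) at the true noise level $\sigma_p$ and at the slightly larger level $\tau_p:=(\sigma_p^2+L^{-1/2})^{1/2}$.

**Lemma 6** *Suppose that, along a sequence of values of $p$, we are given $y$, pieces $(F_b,U_b)$, vectors $m_b\in U_b$, numbers $\ell_b\ge0$ and an event $\mathcal B$ with the following properties.*

1. *$Z(\sigma_p)\ge e^{-O(n)}$ and $Z(\sigma_p)\ge e^{-o(n)}Z(\tau_p)$.*
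2. *$P_{\sigma_p}(\mathcal B)\ge e^{-o(n)}$.*
3. *On $\mathcal B$, all blocks are regular, $\|y-Dx\|\le2\sigma_p\sqrt n$, and the empirical law of the $x_i$ is within $o(1)$ of $\mu$ in the Lévy distance.*
4. *On $\mathcal B$, $\|\Pi_{U_b}x_b-m_b\|\le\sqrt n/L$ and $\ell_b\le\ell(x_b)\le\ell_b+1/L$ for every $b$.*
5. *$\sum_b\ell_b^2\to v>0$.*

*Then, under $P:=P_{\sigma_p}(\cdot\mid\mathcal B)$, we have $\operatorname{Var}(x)\ge n\Psi(v)-o(n)$.*

**Proof:** Let $\lambda=1/(\sigma^2+v)$. Write $P_b$ for the block marginals of $P$, and put $K_b=\mathrm{KL}(P_b\|\kappa_b)$. These numbers are finite, because $dP/d\kappa$ is bounded. Set

$$r:=y-\mathbb E_PDx,\qquad W:=\frac{\|r\|^2}{2\sigma_p^2}+\frac n2\log\big(2\pi(\sigma^2+v)\big).$$

*Step 1: a lower bound on $-\log Z(\sigma_p)$.* Under $P$, apply Lemma 2 separately in each block. With independent vectors $N_b\sim\mathcal N(0,I_n)$, put

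$$z_b:=\hat D_b\Pi_{U_b}x_b+\ell(x_b)g_b+\beta N_b,\qquad a_b:=\max(\ell_b,\beta).$$

We claim that

$$H(z_b)\ge\frac n2\log(2\pi ea_b^2)-K_b-O(n/\sqrt L).\tag{6}$$

If $a_b=\beta$, this follows from $H(z_b)\ge H(\beta N_b)$. Otherwise, $H(z_b)\ge H(z_b\mid x_b,N_b)\ge n\log\ell_b+H(g_b\mid x_b)$. By Lemma 2,

$$H(g_b\mid x_b)\ge\frac n2\log2\pi+\frac12\mathbb E\|g_b\|^2-K_b-\frac nL,$$

and (6) follows.

The $L^2$ distance between $Dx$ and $\sum_bz_b$ is $O(L\beta p)$, which is at most $\sigma_p$. Also $\operatorname{Var}(Dx)\le4\sigma_p^2n$ by property 3. Thus $\operatorname{Var}(\sum_bz_b)\le\operatorname{Var}(Dx)+O(\sigma_p^2\sqrt n)$. Moreover $\mathrm{TC}((z_b))\le\mathrm{TC}(P)$, and $\mathrm{KL}(P\|P_{\sigma_p})=o(n)$ by property 2.

We combine (5), (6) and Lemma 3, with $\tau=\sigma_p$. The weights in Lemma 3 are $O(1/L)$ and have sum at most one. We obtain

$$-\log Z(\sigma_p)\ge\big(1-O(1/L)\big)\sum_bK_b+W-o(n).$$

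Property 1 now shows that $\sum_bK_b=O(n)$. Consequently,

$$-\log Z(\sigma_p)\ge\sum_bK_b+W-o(n).\tag{7}$$

*Step 2: new marginals.* For each coordinate $i$ of block $b$, choose $\theta_i=\theta_i(D_b)$ so that $q_{\theta_i}$ has mean $\mathbb E_P[x_i\mid D_b]$. Define $P_b'$ by keeping the law of $D_b$ and drawing $x_b$, given $D_b$, from $q:=\bigotimes_iq_{\theta_i}$. Put $K_b'=\mathrm{KL}(P_b'\|\kappa_b)$ and

$$J:=\sum_b\mathrm{KL}(P_b\|P_b'),\qquad S:=\sum_b\mathbb E_{P_b}\|x_b-m_b\|^2,\qquad S':=\sum_b\mathbb E_{P_b'}\|x_b-m_b\|^2.$$

Properties 4 and 5 give $S=nv+o(n)$.

Given $D_b$, the function $\log(dq/d\mu^{\otimes p_b})+\frac\lambda2\|x_b-m_b\|^2$ is affine in $x_b$. It therefore has the same expectation under $P_b$ and $P_b'$. This remains true when some $\theta_i$ are infinite. Such a coordinate has the same constant value under both laws, and this value is an atom of $\mu$ because $K_b<\infty$. It follows that

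$$\sum_bK_b=\sum_bK_b'+J+\frac\lambda2(S'-S).\tag{8}$$

In particular $\sum_bK_b'=O(n)$.

The conditional means are unchanged, so $\sum_b\mathbb E_{P_b'}D_bx_b=y-r$. By Jensen's inequality, $\Pi_{U_b}\mathbb E[x_b\mid D_b]$ is within $\sqrt n/L$ of $m_b$. Under $P_b'$ the coordinates of $x_b$ are bounded and independent given $D_b$. Hence

$$\mathbb E_{P_b'}\|\Pi_{U_b}x_b-m_b\|^2\le n/L^2+O(\dim U_b)=O(n/L^2).\tag{9}$$

*Step 3: an upper bound on $-\log Z(\tau_p)$.* Give block $b$ the label $\lfloor L\ell(x_b)\rfloor\in\{0,\dots,L\}$. For each label $j$ of positive probability, let $P_b^j$ be $P_b'$ conditioned on that label. Write $\mathbb E^j$ for its expectation and $K_b^j=\mathrm{KL}(P_b^j\|\kappa_b)$. The average of $K_b^j$ over the label is at most $K_b'+\log(L+1)$.

Apply Lemma 2 to $P_b^j$. Talagrand's inequality [22] states that any $g$ can be coupled with $G\sim\mathcal N(0,I_n)$ so that $\mathbb E\|g-G\|^2\le2\mathrm{KL}(\operatorname{law}(g)\|\mathcal N(0,I_n))$. Here, by convexity, the right side is at most $2(K_b^j+n/L)$. Put $h_b=\hat D_bm_b$. Up to an error of norm $O(\beta p)$,

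$$D_bx_b-h_b-\frac jLG=\hat D_b(\Pi_{U_b}x_b-m_b)+\Big(\ell(x_b)-\frac jL\Big)g+\frac jL(g-G).$$

Since $(j/L)^2=O(1/L)$, we get, for a constant $C$,

$$\mathbb E^j\Big\|D_bx_b-h_b-\frac jLG\Big\|^2\le\omega_b^j:=C\Big(\mathbb E^j\|\Pi_{U_b}x_b-m_b\|^2+\frac n{L^2}+\frac{K_b^j}L\Big).\tag{10}$$

Regularity and property 2 of Lemma 1 also give

$$\mathbb E^j\|D_bx_b-h_b\|^2\le\big(1+O(L^{-1/2})\big)\mathbb E^j\|x_b-m_b\|^2+o(1).$$

This bounds the variance of $D_bx_b$. It is $O(n/L)$, and so at most $n\tau_p^2$.

For any choice of labels $(j_b)$, couple the laws $P_b^{j_b}$ by Lemma 4 with $\tau=\tau_p$. Insert this coupling in (5), and bound the logarithm by its tangent at $\sigma^2+v$. Uniformly in the labels,

$$\begin{aligned}-\log Z(\tau_p)\le{}&\sum_bK_b^{j_b}+\frac{\|y-\sum_b\mathbb E^{j_b}D_bx_b\|^2+3\sum_b\omega_b^{j_b}}{2\tau_p^2}+\frac n2\log\big(2\pi(\sigma^2+v)\big)\\&+\frac\lambda2\Big(\sum_b\mathbb E^{j_b}\|x_b-m_b\|^2-nv\Big)+o(n).\end{aligned}$$

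We average this inequality over independent labels drawn from the laws $P_b'$. By (9), the average of $\sum_b\omega_b^{j_b}$ is $O(n/L)$. By (10), $\|\mathbb E^jD_bx_b-h_b\|^2\le\omega_b^j$. Independence then shows that the average of $\|y-\sum_b\mathbb E^{j_b}D_bx_b\|^2$ is $\|r\|^2+O(n/L)$. Since $\tau_p^2\ge\max(\sigma_p^2,L^{-1/2})$, we obtain

$$-\log Z(\tau_p)\le\sum_bK_b'+W+\frac\lambda2(S'-nv)+o(n).\tag{11}$$

*Step 4: conclusion.* By property 1, the left side of (7) exceeds that of (11) by at most $o(n)$. Together with (8), this gives $J=o(n)$. Relative entropy with respect to a product law is superadditive, so

$$\frac1p\sum_b\sum_{i\in b}\mathbb E_P\,\mathrm{KL}\big(\operatorname{law}_P(x_i\mid D_b)\,\|\,q_{\theta_i}\big)\to0.$$

By Pinsker's inequality, the average total variation distance between these laws also tends to zero.

Let $\Theta_p$ be the law of $\theta_i$ for a uniformly chosen coordinate $i$. It lives on the compact set $[-\infty,+\infty]$. By property 3, the average law of the $x_i$ under $P$ tends to $\mu$. Hence every limit point $\Theta$ of $(\Theta_p)$ satisfies $\int q_\theta\,\Theta(d\theta)=\mu$. Lemma 5 and the boundedness of the support now give

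$$\operatorname{Var}_P(x)\ge\sum_b\sum_{i\in b}\mathbb E_P\operatorname{Var}(x_i\mid D_b)=p\operatorname{mmse}(\lambda)+o(p)=n\Psi(v)+o(n).\qquad\square$$

**Proof of Theorem 2:** Suppose that the probability in (2) stays above a positive constant along a subsequence.

Fix $y$ and a board of length $t$. The matrices that produce this board form a product $\prod_bE_b$, where $E_b$ is the set of blocks consistent with the bits written by processor $b$. Apply Lemma 1 to each $E_b$. When one more bit is written, only the set of the writer changes.

With probability tending to one, all blocks are regular, $\|w\|\le2\sqrt n$, $\|y\|^2\le Cn$ for a constant $C$, and the empirical law of $x$ is within $o(1)$ of $\mu$. Two further events also have probability tending to one.

*No block ever falls in a remainder.* For given $y$ and $b$, the union of the remainders over all boards has measure at most $2^{T+1}e^{-T'}$. Given $(x,D_b)$, the vector $y$ is Gaussian with covariance at least $n^{-1}(\|x\|^2-\|x_b\|^2)I_n$. When the empirical law of $x$ is close to $\mu$, its density is thus at most $e^{O(n)}$. The ball $\|y\|^2\le Cn$ has volume $e^{O(n)}$. So, on the events above, the probability of meeting a remainder is at most $Le^{O(n)-p^{3/2}}$.

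Let $(F_b^t,U_b^t)$ be the piece containing $D_b$ at time $t$, and put $F^t=\prod_bF_b^t$. For fixed $y$ and $t$, the possible sets $F^t$ are disjoint. With $\gamma=\bigotimes_b\gamma_b$, the pair $(y,F^t)$ therefore has density $\gamma(F^t)Z(\sigma_p)$, and the conditional law of $(x,D)$ given this pair is $P_{\sigma_p}$.

*At all times, $Z(\sigma_p)\ge p^{-3}\max\{Z(\tau_p),\varphi_1(y)\}$.* For a fixed $t$, the probability that this fails is at most

$$p^{-3}\int\sum_F\gamma(F)\big(Z(\tau_p)+\varphi_1(y)\big)\,dy\le2p^{-3}.$$

A union bound over $t\le T$ proves the claim. This gives property 1 of Lemma 6.

Let $\mathcal A$ be the intersection of all these events with $\{\|\hat x-x\|^2\le nv_1\}$. Its probability stays above a positive constant. On $\mathcal A$, define

$$V_t:=\frac1n\sum_b\|x_b-\Pi_{U_b^t}x_b\|^2.$$

We have $V_0=\mathbb EX^2/\delta+o(1)>v_1$, because $\mathbb EX^2/\delta\ge\Psi(v_1)$. Each bit changes only one term of the sum, so $|V_{t+1}-V_t|=O(1/L)$. One of the following $T+1$ alternatives therefore holds:

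- $v_1-O(1/L)\le V_t\le v_1$, for a given $t\in\{1,\dots,T\}$;
- $V_T>v_1$, in which case we set $t=T$.

Since $T=o(p^2)$, one fixed alternative holds jointly with $\mathcal A$ with probability at least $2p^{-2}$. Choose a value of $(y,F^t)$ for which its conditional probability is at least $p^{-2}$.

We split this event further. Round each $\Pi_{U_b^t}x_b$ to a point $m_b$ of a $(\sqrt n/L)$-net of a ball of radius $O(\sqrt{n/L})$ in $U_b^t$. Round each $\ell(x_b)$ down to a multiple $\ell_b$ of $1/L$. The logarithm of the number of possible outcomes is

$$O\Big(\Big(L+\sum_b\dim U_b^t\Big)\log L\Big)=o(n).$$

Some outcome thus defines an event $\mathcal B$ of conditional probability $e^{-o(n)}$. We have $\sum_b\ell_b^2=V_t+o(1)$. Along a further subsequence, this converges to some $v\ge v_1$.

All the hypotheses of Lemma 6 hold, so $\operatorname{Var}_P(x)\ge n\Psi(v_1)-o(n)$. On the other hand, on $\mathcal B$ the vector $x$ is within squared distance $nv_1+o(n)$ of a fixed vector. In the first alternative this vector is $(m_b)_b$. In the second it is $\hat x$, which is determined by $(y,F^T)$. Hence $\operatorname{Var}_P(x)\le nv_1+o(n)$, which contradicts $\Psi(v_1)>v_1$. □

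### 6.2 Proof of Theorems 1 and 3

The next lemma is a standard form of the stability of exhaustive search when $\delta>\rho$; see [25] for related results.

**Lemma 7** *Let $\rho'<\delta$. There is $c_0>0$ such that, with probability tending to one, $\|D(z-x)\|\ge c_0\|z-x\|$ for every $z$ with $\|z\|_0\le\rho'p$.*

**Proof:** Condition on $x$. The vectors $z-x$ lie in at most $2^p$ subspaces of dimension at most $\rho'p+1$. The unit sphere of each has a $c_0$-net with at most $(3/c_0)^{\rho'p+1}$ points. With probability tending to one, $\|D\|\le C:=2+\delta^{-1/2}$. On that event, a failure of the conclusion gives a net point $u$ with $\|Du\|\le(1+C)c_0$. For a fixed unit vector $u$, the chi-squared lower tail gives $\mathbb P(\|Du\|\le t)\le(\sqrt e\,t)^n$. The probability of such a net point is thus at most

$$2^p(3/c_0)^{\rho'p+1}\big(\sqrt e\,(1+C)c_0\big)^n.$$

Since $\rho'<\delta$, this tends to zero when $c_0$ is small enough. □

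**Proof of Theorem 1:** With probability tending to one, $\|x\|_0<n$. Condition on such an $x$, and let $I$ be a set of fewer than $n$ indices. If $I$ does not contain the support of $x$, then $y$ has a density given the columns in $I$. It is therefore almost surely outside their span. If $I$ contains the support, these columns are almost surely independent, so $x$ is the only representation supported in $I$.

When $\sigma=0$, the inequality $\Psi(v)>v$ reads $\lambda\operatorname{mmse}(\lambda)>\delta$, with $\lambda=1/v$. If $\delta<\delta^*$, then $v^*>0$ and Theorem 2 gives part 1. If $\delta>\delta^*$, then $\bar v=0$ and the AMP guarantee recalled in Section 3 gives part 2. □

**Proof of Theorem 3:** With probability tending to one, $\|\sigma w\|^2\le\epsilon$. Then $x$ is an $\epsilon$-approximation, and it has $(\rho+o(1))p$ nonzero components. If $\hat x$ is an $\epsilon$-approximation with at most $\rho'p$ nonzero components, Lemma 7 gives

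$$\|\hat x-x\|^2\le4\epsilon/c_0^2\le4cn/c_0^2.$$

The function $\Psi$ is nondecreasing in $\sigma$. So $v^*$ is at least its value at $\sigma=0$, which is positive. Choose $c$ such that $4c/c_0^2$ is smaller than that value, and apply Theorem 2. □

### 6.3 Proof of Propositions 1 and 2

**Proof of Proposition 1:** Let $I(\Lambda)$ be the mutual information between $X$ and $\sqrt\Lambda X+N$. By [13], $2I(\Lambda)=\int_0^\Lambda\operatorname{mmse}(\lambda)\,d\lambda$. As $\Lambda\to\infty$, the observation determines whether $X=0$ with an error probability tending to zero. The chain rule then gives

$$2I(\Lambda)=\rho\log\Lambda-2\rho\log\rho-2(1-\rho)\log(1-\rho)+o(1).$$

The best linear estimator gives $\operatorname{mmse}(\lambda)\le\rho/(1+\rho\lambda)$. If $\delta^*\le\rho$, we also have $\operatorname{mmse}(\lambda)\le\rho/\lambda$. Using the first bound for $\lambda\le1/(1-\rho)$ and the second beyond, we obtain

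$$2I(\Lambda)\le\rho\log\Lambda-(1-\rho)\log(1-\rho).$$

This contradicts the previous expansion for large $\Lambda$. □

**Proof of Proposition 2:** Let $f$ be an odd function with finitely many values such that $\mathbb E(N-f(N))^2\le\alpha^2$. Store the matrix $\tilde D$ with entries $f(\sqrt nD_{ij})/\sqrt n$. This takes $O(p^2)$ bits. The entries of $\sqrt n(D-\tilde D)$ are i.i.d. and centred, with variance at most $\alpha^2$ and a finite fourth moment. By [26], $\|D-\tilde D\|\le2\alpha(1+\delta^{-1/2})$ with probability tending to one.

Fix $\rho'\in(\rho,\delta)$. Let $\hat x$ minimize $\|y-\tilde Dz\|$ subject to $\|z\|_0\le\rho'p$ and $\|z\|^2\le2p\,\mathbb EX^2$. With probability tending to one, $x$ satisfies these constraints, and then

$$\|D(\hat x-x)\|\le\|D-\tilde D\|\big(\|\hat x\|+\|x\|\big)=O(\alpha\sqrt n).$$

Lemma 7 gives the result for $\alpha$ small enough. □

## References

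[1] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, 116, 2019.

[2] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57, 2011.

[3] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Symposium on Theory of Computing*, 2016.

[4] E. J. Candès, M. B. Wakin and S. P. Boyd. Enhancing sparsity by reweighted $l_1$ minimization. *Journal of Fourier Analysis and Applications*, 14, 2008.

[5] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

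[6] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics*, 50, 2022.

[7] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *Conference on Learning Theory*, 2020.

[8] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.

[9] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

[10] D. L. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *Proceedings of the National Academy of Sciences*, 106, 2009.

[11] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *Conference on Learning Theory*, 2015.

[12] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *SIAM Journal on Computing*, 49, 2020.

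[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

[14] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396, 2011.

[15] F. Krzakala, A. Manoel, E. W. Tramel and L. Zdeborová. Variational free energies for compressed sensing. *IEEE International Symposium on Information Theory*, 2014.

[16] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun and L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Physical Review X*, 2, 2012.

[17] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

[18] K. Morita, F. Ricci-Tersenghi and M. Ohzeki. Phase transition in compressed sensing using log-sum penalty and adaptive smoothing. arXiv:2604.13511, 2026.

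[19] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24, 1995.

[20] C. Rashtchian, D. P. Woodruff, P. Ye and H. Zhu. Average-case communication complexity of statistical problems. *Conference on Learning Theory*, 2021.

[21] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *Conference on Learning Theory*, 2015.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[23] P. J. C. Tardivel, R. Servien and D. Concordet. Sparsest representations and approximations of a high-dimensional linear system. Preprint.

[24] Y. Wang and W. Yin. Sparse signal reconstruction via iterative support detection. arXiv:0909.4359, 2009.

[25] Y. Wu and S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Transactions on Information Theory*, 58, 2012.

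[26] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 78, 1988.
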